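# Finite-Sample Rates for Direct and Indirect Algorithms under Dependent Parallel Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two questions about the parallel sampling model of Kearns and Singh, in which each call returns a next state for every state-action pair. Their bounds do not need the entries of a call to be independent, whereas the later optimal bounds assume that they are. How far can the bound for the indirect algorithm, which plans in the empirical model, be improved without that assumption? And do the direct and indirect approaches still have the same sample complexity?

Let rewards lie in $[0,1]$, let $H=1/(1-\gamma)$, and let different calls be independent. We show that in the worst case, up to logarithmic factors, the indirect algorithm needs
$$H^3/\epsilon^2+H^3/\epsilon$$
calls to return an $\epsilon$-optimal policy. The upper bound holds for every MDP and every form of dependence within a call. The lower bound holds for $H\ge25$ and $\epsilon\le H/100$, with $O(H^4/\epsilon)$ states. A simplified form of a recent direct algorithm avoids the second term. When $\epsilon$ is a small constant fraction of $H$, it needs about $H$ calls, and the indirect algorithm needs about $H^2$.

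We then show that limited independence does not help. For every fixed $k$ and large $H$, the lower bound holds with $H^{O(k)}$ states even if any $k$ entries of a call are mutually independent.

## 1 Introduction

A learner in a Markov decision process can estimate the transition probabilities and plan in the estimated model, or it can update value functions as the samples arrive. Kearns and Singh [1] compared these *indirect* and *direct* approaches at a fixed discount factor, and found nearly equal sample bounds.

Later work made the comparison sharp in the horizon $H$. The minimax number of samples per state-action pair is $H^3/\epsilon^2$, up to logarithms [2, 3]. Agarwal, Kakade and Yang [4] proved that the indirect algorithm attains this rate for $\epsilon\le\sqrt H$. Their result needs about $H^2$ samples per pair or more, a restriction known as the sample size barrier. Li, Wei, Chi and Chen [5] removed it for a slightly perturbed algorithm. Zurek and Chen removed it for the unperturbed algorithm [6], and later determined the logarithmic factor in the minimax rate for nonadaptive sampling [7]. Chen, Lu and Zhang [8] recently gave a direct algorithm that attains the rate for all $\epsilon$.

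These later guarantees assume that samples for different state-action pairs are independent. The subroutine of [1] specifies only the distribution of each entry, and the argument there uses nothing more. The difference matters when a simulator drives all pairs with common random numbers (see, for example, [9]). It also matters when one observed disturbance, such as a day's demand, is replayed from every state.

In this paper we determine the worst-case rate of the indirect algorithm when the entries of a call may be dependent. The sample size barrier turns out to be real in this setting, and the indirect algorithm loses a factor of up to $H$ against a direct one.

The new results are the lower bound, its extension to $k$-wise independent calls, and the matching upper bound. The lower bound uses the familiar fact that a greedy policy can pay for one value error $H$ times [10]. The upper bound combines the total variance argument of [2] with a concentration inequality for stable algorithms [11, 12]. The ideas in the direct algorithm belong to [8]. We give a short version with a full proof because we need it under dependence.

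## 2 MDP Basics

Let $M$ have $N$ states, at most $A$ actions per state, known rewards $R(i,a)\in[0,1]$, and discount factor $\gamma$. Put $H=1/(1-\gamma)$. For a function $f$ on states, $P_{ia}f$ and $\mathrm{Var}_{ia}(f)$ denote its mean and variance under the next-state distribution of $(i,a)$. Operations and inequalities on functions are pointwise, and $\|\cdot\|$ is the maximum norm.

Policies are deterministic and stationary. We write $V^\pi$ for the value of $\pi$ and $V^*$ for the optimal value. Both lie in $[0,H]$. A policy is $\epsilon$-*optimal* if $V^\pi\ge V^*-\epsilon$. The notations $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $N,A,H,1/\epsilon$ and $1/\delta$.

We use two published inequalities.

**Fact A** (Bernstein's inequality, and Theorem 10 of [13]). *Take $n\ge2$ i.i.d. variables in $[0,b]$ with mean $\mu$ and variance $\sigma^2$. Let $\hat\mu$ and $\hat\sigma^2$ be the mean and variance of their empirical distribution. For $L\ge1$, with probability at least $1-4e^{-L}$,*
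$$|\hat\mu-\mu|\le\sigma\sqrt{2L/n}+bL/n,\qquad|\hat\sigma-\sigma|\le3b\sqrt{L/n}.$$
*On this event we also have $|\hat\mu-\mu|\le\hat\sigma\sqrt{2L/n}+6bL/n$.*

**Fact B** (Theorem 4 of [11], in the centered case). *Let $g_1,\dots,g_m$ be functions of independent variables $\omega_1,\dots,\omega_m$. Suppose each $g_\ell$ has conditional mean zero given $\omega_\ell$, and also given all the variables except $\omega_\ell$. Suppose that changing one variable other than $\omega_\ell$ changes $g_\ell$ by at most $B$. Then for $p\ge2$,*
$$\Big(\mathbf E\,\Big|\frac1m\sum_\ell g_\ell\Big|^p\Big)^{1/p}\le12\sqrt2\,pB\lceil\log_2m\rceil .$$

## 3 The Dependent Parallel Sampling Model

A *parallel sampler* for $M$ is any distribution over maps $\omega$ from state-action pairs to states such that each entry $\omega(i,a)$ has the next-state distribution of $(i,a)$. A call returns one such map. Different calls are independent and identically distributed, and the learner does not know the sampler. A call yields at most $NA$ transitions.

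A sampler is *$k$-wise independent* if any $k$ entries of a call are mutually independent. The usual generative model corresponds to full independence. Common random numbers correspond to $\omega(i,a)=F(i,a,Z)$, with a single seed $Z$ per call.

Under every sampler, the samples of any one pair are i.i.d. Fact A and a union bound over pairs therefore remain available, for any function chosen before the samples are drawn. The leave-one-out arguments of [4, 5] are no longer available, because a value function computed without the samples of $(i,a)$ may still depend on them.

## 4 The Learning Algorithms

Fix $0<\epsilon\le H$ and $0<\delta<1$.

**Direct Algorithm: Dyadic Phased Q-Learning.** This is a single-epoch version of the algorithm in [8]. The dyadic reuse of estimates, the slow optimistic updates, the quadratic correction and the rule for extracting a policy all come from that paper.

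Let $J$ be the least integer with $T:=2^J-1\ge H\ln(3H/\epsilon)$. Put $\alpha=\epsilon/(18JT)$ and $L_D=\ln(4NAT/\delta)$. Let $b(t)$ be the largest power of two dividing $t$. Start with $U_0=H$ and $Q_0=R+\gamma H$. In phase $t=1,\dots,T$, set
$$U_t(i)=\max\Big\{U_{t-1}(i)-1,\ \min\big\{U_{t-1}(i),\max_aQ_{t-1}(i,a)\big\}\Big\}.\tag1$$
The function $D_t=U_{t-b(t)}-U_t$ takes values in $[0,b(t)]$. Make $n=b(t)\lceil25L_D/\alpha^2\rceil$ new calls. For each pair, compute the empirical mean $\hat\mu$ and standard deviation $\hat\sigma$ of $D_t$ over its $n$ next states, and set
$$E_t(i,a)=\hat\mu-\hat\sigma\sqrt{2L_D/n}-6b(t)L_D/n,\qquad Q_t=Q_{t-b(t)}-\gamma E_t.\tag2$$

Each $t=0,\dots,T$ receives a score. For $b\in\{1,2,4,\dots,2^{J-1}\}$, call $b$ *active* at $t$ if it appears in the binary expansion of $t$. With $\tau=b\lfloor t/b\rfloor$, let
$$\psi_{t,b}=\begin{cases}2U_{\tau-b}-D_\tau^2/b&\text{if $b$ is active at $t$,}\\2U_t&\text{otherwise.}\end{cases}$$
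The score is
$$W_t=U_t-\gamma^tH-\Phi_t,\qquad\Phi_t=\alpha\Big(JH+\sum_{u=1}^t\big(2J+4b(u)\big)+\sum_b\psi_{t,b}\Big).\tag3$$
At state $i$, let $t(i)$ be the first index maximizing $W_t(i)$. The output policy takes an action maximizing $Q_{t(i)-1}(i,\cdot)$, or any action if $t(i)=0$. Only the tables indexed by $t,\ t-b(t),\ \dots,\ 0$ and the best score so far need to be kept. The memory is thus $O(NAJ)$ numbers.

**Indirect Algorithm.** Make $m$ calls, and let $\widehat P_{ia}$ be the empirical distribution of the $m$ next states of $(i,a)$. Let $\widehat V$ and $\widehat Q$ be the optimal value functions of this empirical model. Return any policy $\pi$ with
$$\widehat Q(i,\pi(i))\ge\widehat V(i)-\epsilon/(4H)\quad\text{for all }i.\tag4$$
This covers exact planning and sufficiently long value iteration. It also covers exact planning after perturbing the rewards by at most $\epsilon/(8H^2)$. Both our upper and our lower bounds apply to every policy satisfying (4).

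## 5 Bounds on the Number of Calls

Our main result has three parts.

**Theorem 1.**

- *(Indirect, lower bound.) For every $H\ge25$ and $0<\epsilon\le H/8$, there are an MDP with $O(H^4/\epsilon)$ states and $A=2$, and a parallel sampler for it, with the following property. For every $1\le m\le H^3/(200\epsilon)$, with probability one, no policy satisfying (4) is $\epsilon$-optimal.*

- *(Indirect, upper bound.) Take any MDP, any parallel sampler and any $m\ge1$, and let $L=\ln(9NAm/\delta)$. With probability at least $1-\delta$, we have $\|\widehat V-V^*\|\le8\sqrt{H^3L/m}$, and every policy satisfying (4) has*
$$\|V^*-V^\pi\|\le13\sqrt{\frac{H^3L}m}+\frac{240H^3L\lceil\log_2m\rceil}m+\frac\epsilon2.\tag5$$
*Thus $\tilde O(H^3/\epsilon^2+H^3/\epsilon)$ calls suffice.*

- *(Direct, upper bound.) For any MDP and any parallel sampler, dyadic phased Q-learning makes $\tilde O(H^3/\epsilon^2)$ calls and returns an $\epsilon$-optimal policy with probability at least $1-\delta$.*

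We draw some consequences before giving the proofs. Take $H\ge25$, $\epsilon\le H/100$ and $\delta=1/4$. Every algorithm then needs $\Omega(H^3/\epsilon^2)$ calls, even under full independence. This is known [2, 3], and we recall the argument in Section 5.1. The worst-case rates are therefore as follows.

| | Independent entries | Arbitrary dependence |
|---|---|---|
| Direct | $\tilde\Theta(H^3/\epsilon^2)$ [8] | $\tilde\Theta(H^3/\epsilon^2)$ |
| Indirect | $\tilde\Theta(H^3/\epsilon^2)$ [5, 6] | $\tilde\Theta(H^3/\epsilon^2+H^3/\epsilon)$ |

First, for $\epsilon\le1$ the indirect algorithm is optimal up to logarithms with no independence assumption within a call. Second, for larger $\epsilon$ it loses a factor of about $\epsilon$. In particular, it can need order $H^2$ calls to come within one percent of the value range. Third, the empirical model still predicts the optimal value at the usual rate. The extra cost arises in extracting a policy from it.

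The lower bound concerns the standard indirect algorithm (4). We leave open whether another planner, given only the empirical model, can avoid the extra term.

### 5.1 The lower bound

We use rewards in $[-1/2,1/2]$. Adding $1/2$ to all of them changes no comparison between policies or actions. Let
$$c=4\epsilon/H\le1/2,\qquad K=\lceil H^4/\epsilon\rceil.$$
The MDP has a *hub*, $K$ *spokes*, $K$ *waiting states* and a *goal*. Unspecified rewards are zero.

- The hub has reward $-c$ and moves to a uniformly random spoke.
- Spoke $j$ has two actions. *Back* moves to the hub, and *commit* moves to the waiting state $w_j$.
- The state $w_j$ moves to the goal with probability $1/K$, which we call a *success*. Otherwise it stays where it is.
- The goal is absorbing and has reward $1/2$.

A call draws one uniform seed $Z\in\{1,\dots,K\}$. The hub moves to spoke $Z$, and $w_j$ succeeds exactly when $j=Z$. Every entry has the correct distribution.

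A waiting state with success probability $p$ has value
$$v(p)=\frac H2\cdot\frac{\gamma pH}{1+\gamma pH}.$$
This function is increasing and concave, with $v(0)=0$ and $v(p)\le pH^2/2$. Let $\beta=v(1/m)$. Both $m$ and $H$ are at most $H^3/(200\epsilon)$, so
$$\beta=\frac{\gamma H^2}{2(m+\gamma H)}\ge\frac{50\gamma\epsilon}H\ge10c.\tag6$$

*The empirical model.* Call a spoke *seen* if it was the seed of some call. Committing at a seen spoke has empirical value at least $\gamma\beta$, and the empirical hub moves only to seen spokes. So at every spoke,
$$\widehat Q(j,\text{back})\ge\gamma^3\beta-c>7c.$$
At an unseen spoke, $\widehat Q(j,\text{commit})=0$. The tolerance in (4) is $c/16$. Hence every policy $\pi$ satisfying (4) goes back at every unseen spoke.

*The true MDP.* The fraction of seen spokes is $\phi\le m/K\le1/(200H)$. Started at the hub, $\pi$ is at the hub again at time $2s$ with probability at least $(1-\phi)^s$. Committing earns an expected discounted reward of at most $v(1/K)\le\epsilon/H^2$. Therefore
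$$V^\pi(\text{hub})\le\frac\epsilon{H^2}-\frac c{1-\gamma^2(1-\phi)}\le\frac\epsilon{H^2}-\frac{cH}{2.01}<-1.9\epsilon.\tag7$$
Always committing gives $V^*(\text{hub})\ge-c\ge-0.16\epsilon$. So $\pi$ is not $\epsilon$-optimal, which proves the first part of Theorem 1. ∎

The model promises that one more trip through the hub will reach a better spoke. The learned policy pays for that trip about $H$ times.

For completeness, here is the standard lower bound for all algorithms. Let $H\ge25$, $\epsilon\le H/100$ and $\theta=50\epsilon/H$. A start state offers two waiting states, with success probabilities $1/(2H)$ and $(1+\theta)/(2H)$ in an unknown order. The wrong choice loses at least $\gamma^2\theta H/12>\epsilon$. With independent entries, the relative entropy per call between the two orders is at most $2\theta^2/H$. By Pinsker's inequality, succeeding with probability $3/4$ under both orders requires
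$$m\ge H/(4\theta^2)=H^3/(10^4\epsilon^2)\ge H.\tag8$$

### 5.2 The upper bound for the indirect algorithm

We begin with a deterministic form of the total variance argument.

**Lemma 1.** *Let $P'$ be a stochastic matrix, let $r\in[0,1]^N$, and let $V'=(I-\gamma P')^{-1}r$. Let $V\in[0,H]^N$ and $\sigma^2=P'(V^2)-(P'V)^2$. Suppose $0<\lambda\le1/(4H)$ and $\eta\ge0$. For either fixed choice of sign,*
$$\pm(V-r-\gamma P'V)\le\lambda\gamma\sigma^2+\eta\quad\Longrightarrow\quad\pm(V-V')\le4\lambda H^2+2H\eta.$$

*Proof.* Take the plus sign. We have $V-\gamma P'V\le1+\eta+\lambda\gamma\sigma^2$ and $0\le V+\gamma P'V\le2H$. Hence
$$\gamma\sigma^2\le\big[\gamma P'(V^2)-V^2\big]+\big[V^2-(\gamma P'V)^2\big]\le-(I-\gamma P')V^2+2H(1+\eta)+\tfrac12\gamma\sigma^2.$$
The matrix $G=(I-\gamma P')^{-1}$ is nonnegative with row sums $H$. Applying it gives $\gamma G\sigma^2\le4H^2(1+\eta)$. Thus
$$V-V'=G(V-r-\gamma P'V)\le4\lambda H^2(1+\eta)+H\eta\le4\lambda H^2+2H\eta.$$
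For the minus sign, apply this to $H-V$ and $1-r$. ∎

If $m<16HL$, both claimed bounds exceed $H$ and there is nothing to prove. Otherwise, put $\lambda=\sqrt{L/(mH)}\le1/(4H)$. For every $\sigma\ge0$,
$$\sigma\sqrt{2L/m}\le\lambda\sigma^2+\lambda H/2,\qquad6HL/m\le3\lambda H/2.\tag9$$

*Step 1: the values are accurate.* Apply Fact A to the fixed function $V^*$, and use (9). With probability at least $1-4NAe^{-L}$, every pair satisfies
$$|(\widehat P_{ia}-P_{ia})V^*|\le\lambda\widehat{\mathrm{Var}}_{ia}(V^*)+2\lambda H.$$
Now apply Lemma 1 with $V=V^*$, $\eta=2\lambda H$ and empirical transition matrices. The plus sign, for an optimal policy of $M$, gives $V^*\le\widehat V+8\lambda H^2$. The minus sign applies to any policy, because $V^*(i)\ge R(i,a)+\gamma P_{ia}V^*$ for all $a$. For an optimal policy of the empirical model it gives $\widehat V\le V^*+8\lambda H^2$. So
$$\|\widehat V-V^*\|\le8\lambda H^2=8\sqrt{H^3L/m}.\tag{10}$$

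Let $\bar V=\mathbf E\widehat V$, a deterministic function. Since $4NAe^{-L}H\le H/m\le\lambda H^2$, we have $\|\bar V-V^*\|\le9\lambda H^2$. On the event (10), it follows that
$$\|\widehat V-\bar V\|\le17\lambda H^2.\tag{11}$$

*Step 2: one call has little influence.* Replacing an entire call changes each $\widehat P_{ia}f$ by at most $H/m$ when $0\le f\le H$. The Bellman operator is a $\gamma$-contraction, so $\widehat V$ changes by at most $H^2/m$.

Let the calls be $\omega_1,\dots,\omega_m$. Let $V_\ell$ be the conditional mean of $\widehat V$ given all calls except $\omega_\ell$. Then $\|V_\ell-\widehat V\|\le H^2/m$. Fix a pair $(i,a)$ and, centering as in [12], define
$$g_\ell=(V_\ell-\bar V)\big(\omega_\ell(i,a)\big)-P_{ia}(V_\ell-\bar V).$$
Given the other calls, $g_\ell$ has mean zero because $\omega_\ell(i,a)$ has the correct distribution. Given $\omega_\ell$, it has mean zero because $V_\ell$ is independent of $\omega_\ell$ and has mean $\bar V$. Changing any other call changes $g_\ell$ by at most $2H^2/m$.

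The average of the $g_\ell$ is within $2H^2/m$ of $(\widehat P_{ia}-P_{ia})(\widehat V-\bar V)$. Apply Fact B with $p=L\ge2$, followed by Markov's inequality. With probability at least $1-e^{-L}$,
$$(\widehat P_{ia}-P_{ia})(\widehat V-\bar V)\le94H^2L\lceil\log_2m\rceil/m.\tag{12}$$

*Step 3: the policy.* Apply Fact A to $\bar V$. By (11), the standard deviation of $\bar V$ under $P_{ia}$ exceeds that of $\widehat V$ by at most $17\lambda H^2$. Also $17\lambda H^2\sqrt{2L/m}\le25H^2L/m$. Using (9), outside a further event of probability $4e^{-L}$ we get
$$(\widehat P_{ia}-P_{ia})\bar V\le\lambda\mathrm{Var}_{ia}(\widehat V)+\lambda H/2+26H^2L/m.\tag{13}$$

With probability at least $1-9NAe^{-L}\ge1-\delta$, the bound (10) holds, and (12) and (13) hold for all pairs. Add (12) and (13), and use (4). For $a=\pi(i)$,
$$\widehat V(i)\le R(i,a)+\gamma P_{ia}\widehat V+\lambda\gamma\mathrm{Var}_{ia}(\widehat V)+\eta,$$
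where
$$\eta=\frac{\lambda H}2+\frac{120H^2L\lceil\log_2m\rceil}m+\frac\epsilon{4H}.$$
Lemma 1, now with the true transition matrix of $\pi$, gives $\widehat V-V^\pi\le4\lambda H^2+2H\eta$. Adding (10) proves (5). ∎

The quantity $H^2/m$ in Step 2 is, up to a constant, the bonus $\beta$ of Section 5.1 when $m\ge H$. This is why the two bounds meet.

### 5.3 The upper bound for the direct algorithm

Since $\sum_{t\le T}b(t)=J2^{J-1}\le JT$, the number of calls is $O(J^3T^3L_D/\epsilon^2)=\tilde O(H^3/\epsilon^2)$.

Each $D_t$ is determined before the calls of phase $t$ are made. So with probability at least $1-\delta$, the conclusions of Fact A hold for all phases and pairs. They give
$$0\le P_{ia}D_t-E_t(i,a)\le3\sqrt{\frac{\mathrm{Var}_{ia}(D_t)L_D}n}+\frac{21b(t)L_D}n\le\alpha\Big(\frac{\mathrm{Var}_{ia}(D_t)}{b(t)}+1\Big),$$
where the last step uses $L_D/n\le\alpha^2/(25b(t))$ and $\alpha\le1/18$. The rest of the proof is deterministic.

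As before, write $\tau=b\lfloor t/b\rfloor$. The $D_\tau$ for active $b$ sum to $H-U_t$. Unrolling (2) therefore gives
$$0\le Q_t(i,a)-R(i,a)-\gamma P_{ia}U_t\le\gamma\alpha\sum_{b\text{ active}}\Big(\frac{\mathrm{Var}_{ia}(D_\tau)}b+1\Big).\tag{14}$$

*Optimism.* Let $\mathcal T$ be the Bellman optimality operator of $M$. We have $U_0\ge\mathcal TU_0$. If $U_t\ge\mathcal TU_t$, then (1) and (14) give $U_{t+1}\ge\mathcal TU_t\ge\mathcal TU_{t+1}$. Thus for every $t$ we have $U_t\ge V^*$, and $U_t(i)\ge\gamma P_{ia}U_t$ for all pairs.

*The correction covers the error.* Fix an active $b$ and a pair $(i,a)$. Put $x=U_{\tau-b}(i)-\gamma P_{ia}U_{\tau-b}\ge0$. Since $U_\tau(i)\ge\gamma P_{ia}U_\tau$, we have $D_\tau(i)-\gamma P_{ia}D_\tau\le x$. Hence $D_\tau(i)^2-(\gamma P_{ia}D_\tau)^2\le2bx$, and
$$\psi_{t,b}(i)-\gamma P_{ia}\psi_{t,b}=2x+\frac{\gamma P_{ia}(D_\tau^2)-D_\tau(i)^2}b\ge\frac{\gamma\mathrm{Var}_{ia}(D_\tau)}b.$$
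For inactive $b$, the left side is nonnegative. The constant terms of $\Phi_t$ contribute at least $\alpha J$ to $\Phi_t(i)-\gamma P_{ia}\Phi_t$. So (14) gives
$$Q_t(i,a)-\Phi_t(i)\le R(i,a)+\gamma P_{ia}(U_t-\Phi_t).\tag{15}$$

*The correction is nondecreasing and small.* Consider $\psi_{t,b}$ as $t$ increases by one.

- If $b$ stays active, it does not change.
- If $b$ was inactive, it falls by at most $2$, because $\psi_{t+1,b}\ge2U_{t+1}$.
- If $b$ becomes inactive, then $t+1=\tau+b$ and $b<b(t+1)$, and it falls by at most $4b$.

The total fall is at most $2J+4b(t+1)$, so $\Phi_{t+1}\ge\Phi_t$. Also $\Phi_T\le\alpha(3JH+6JT)\le\epsilon/2$ and $\gamma^TH\le\epsilon/3$. Hence $W_T\ge V^*-\epsilon$.

*The policy.* If $U_{t+1}(i)=U_t(i)-1$, then $W_{t+1}(i)-W_t(i)\le-1+\gamma^t\le0$. Otherwise $U_{t+1}(i)\le\max_aQ_t(i,a)$. For a maximizing action $a$, (15) and $\Phi_{t+1}\ge\Phi_t$ then give
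$$W_{t+1}(i)\le R(i,a)+\gamma P_{ia}W_t.$$
Let $W=\max_tW_t$, and let $\pi$ be the output. If $t(i)\ge1$, the score rose strictly at $t(i)$, so the second case applies there and
$$W(i)\le R(i,\pi(i))+\gamma P_{i\pi(i)}W.$$
This also holds when $t(i)=0$, because $W_0$ is a negative constant. Iterating gives $V^\pi\ge W\ge V^*-\epsilon$, which completes the proof of Theorem 1. ∎

## 6 Handling Limited Independence

In Section 5.1, the hub's entry determines the entry of every waiting state. One might hope that the indirect algorithm recovers once such visible correlations are excluded. It does not.

**Theorem 2.** *Fix an integer $k\ge2$. For all sufficiently large $H$ and every $1\le\epsilon\le H/8$, there are an MDP with $H^{O(k)}$ states and $A=2$, and a $k$-wise independent sampler for it, with the following property. For each $m$ with $H\le m\le H^3/(200\epsilon)$, with probability at least $0.99$, no policy satisfying (4) is $\epsilon$-optimal.*

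For $\epsilon\le H/100$, the bound (8) covers the remaining cases $m<H$ and $\epsilon<1$. So for fixed $k$ and large $H$, the worst-case rate over $k$-wise independent samplers is again $\tilde\Theta(H^3/\epsilon^2+H^3/\epsilon)$. This holds although any $k$ rows of the empirical model have exactly the joint distribution that they have under full independence.

The idea is to replace the single success at $w_Z$ by a pattern of successes in a large block. No $k$ entries reveal the pattern, but the maximization done in planning finds it. The patterns come from the standard polynomial construction of $k$-wise independent variables [14].

*Proof.* Keep $c$, $K$, $\beta$, the hub, the spokes and the goal from Section 5.1. Choose a prime $q\in[H^8,3H^8]$. Put $d=\lceil H^4\rceil$ and $p=d/q\le2H^{-4}$. For a polynomial $f$ of degree less than $k$ over $\mathbb F_q$, let
$$S_f=\{u\in\mathbb F_q:\ f(u)\in\{0,\dots,d-1\}\}.$$
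For uniformly random $f$, the events $u\in S_f$ are $k$-wise independent, each with probability $p$. Call $f$ *large* if $|S_f|\ge d/2$. By Chebyshev's inequality, $f$ is large with probability at least $1-4/d$.

*The MDP.* Spoke $j$ now owns a block of waiting states $w_{j,u}$, for $u\in\mathbb F_q$, each with success probability $p$. Committing at $j$ enters a binary tree of deterministic choices, of depth at most $h=\lceil k\log_2q\rceil$. Its leaves are *test states* $(j,f)$, one for each large $f$. From $(j,f)$ the process moves to $w_{j,u}$, with $u$ uniform in $S_f$. All new rewards are zero. There are $H^{O(k)}$ states.

*The sampler.* A call draws a uniform spoke $Z$ and an independent uniform polynomial $f$. The hub moves to $Z$, and $w_{Z,u}$ succeeds exactly when $u\in S_f$. All other entries are drawn independently.

Given $Z$, any $k$ entries other than the hub's are independent, with their correct distributions. Their joint distribution thus does not depend on $Z$. So the sampler is $k$-wise independent.

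*Seen spokes.* All $m$ polynomials drawn are large, except with probability $4m/d=O(1/H)$. In that case each seen spoke has a test state all of whose waiting states succeeded at least once. Its empirical value is then at least $\gamma^{h+2}\beta$. By (6), and because $h=O(k\log H)$, every spoke satisfies
$$\widehat Q(j,\text{back})\ge\gamma^{h+4}\beta-c\ge0.8\beta\tag{16}$$
for large $H$.

*Unseen spokes.* Condition on the $m$ values of $Z$. In the block of an unseen spoke $j$, the success counts $X_{j,u}$ are independent binomial variables with mean $mp\le1/(100H)$. With probability $1-o(1)$ as $H\to\infty$, the following hold for all unseen $j$ and all large $f$.

1. Every $X_{j,u}$ is below $20$. The total failure probability is at most $Kq(mp)^{20}=O(H^{-8})$.
2. At most a $1/100$ fraction of the $u\in S_f$ have $X_{j,u}>0$. By Hoeffding's inequality, this fails for a given $(j,f)$ with probability $e^{-\Omega(d)}$.
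3. At most a $1/40$ fraction of the $m$ samples from $(j,f)$ land on states with $X_{j,u}>0$. These samples are independent of the counts. Given item 2, this fails for a given $(j,f)$ with probability $e^{-\Omega(m)}$.

The union bounds in items 2 and 3 range over $H^{O(k)}$ test states, and $d,m\ge H$.

By concavity, the empirical value of $w_{j,u}$ is $v(X_{j,u}/m)\le X_{j,u}\beta$. By items 1 and 3, every test state of an unseen spoke has empirical value at most $20\beta/40$. Hence
$$\widehat Q(j,\text{commit})\le\beta/2.\tag{17}$$

The gap between (16) and (17) is at least $3c$, which exceeds the tolerance in (4). So every policy satisfying (4) goes back at every unseen spoke. In the true MDP, committing earns between $0$ and $v(p)\le H^{-2}\le\epsilon/H^2$. The calculation (7) applies unchanged, and the policy loses more than $\epsilon$ at the hub. ∎
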